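\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\setS}{\mathcal S}
\newcommand{\matM}{\mathbb M}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Proof of Exponential Convergence for Projection Neural Networks
with a State-Dependent Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alshahrani proved that a projection neural network with a Lipschitz
state-dependent metric converges locally to the solution of a strongly monotone
variational inequality, with an explicit exponential rate and an explicit radius.
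We give a shorter proof with the same hypotheses and constants. Neither the metric
nor a Lyapunov function is differentiated. An Euler step shrinks the weighted
distance to the solution, and iterating it yields existence, feasibility,
invariance and the rate together. The argument also proves the global theorem on
compact sets and discrete versions of both theorems. A small refinement enlarges
the radius to one that no constant factor can improve.
\end{abstract}

\noindent{\bf Keywords:} projection neural networks; variational inequalities;
state-dependent metric; Euler's method; exponential convergence

\medskip
\noindent{\bf AMS subject classification:} 37N40, 47H05, 49J40, 65K15, 90C33

\section{Introduction}

Let $\setS\subset\R^n$ be closed and convex, and let $F:\setS\to\R^n$. The
variational inequality $\mathrm{VI}(F,\setS)$ asks for $\bar x\in\setS$ with
\[
\inner{F(\bar x)}{w-\bar x}\ge0,\qquad\forall w\in\setS .
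\]
A projection neural network looks for $\bar x$ by following
$\dot x=\lambda(P_{\setS}(x-\alpha F(x))-x)$, where $P_{\setS}$ is the Euclidean
projection and $\lambda,\alpha>0$. This flow converges exponentially when $F$ is
Lipschitz and strongly monotone and $\alpha$ is small \cite{Antipin,BC}.
Preconditioning $F$ by a positive definite matrix $\matM(x)$, and projecting in
the norm of its inverse, gives
\begin{equation}\label{eq:flow}
\dot x=\lambda\bigl(T(x)-x\bigr),
\qquad
T(x):=P_{\setS,\matM(x)^{-1}}\bigl(x-\alpha\matM(x)F(x)\bigr).
\end{equation}
Mijajlovi\'c and Ja\'cimovi\'c treat inverse metrics that are Hessians or scalar
matrices \cite{MJ}. Alshahrani removes these restrictions \cite{A}. His main
result, Theorem~16 there, gives local exponential convergence with an explicit
rate and radius. His Theorem~17 gives a global rate for slowly varying metrics on
compact sets, and his Example~2 shows that convergence need not be global.

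That proof, the only one we know, works on trajectories. It establishes joint
regularity of the projection, builds feasible local solutions from an integral
equation, and continues them. It then differentiates a moving-metric energy almost
everywhere, bounds the derivative of the inverse metric, and concludes by a
first-exit argument and Gr\"onwall's inequality. An earlier preprint states a
version without explicit constants \cite[Theorem~13]{A0}. It relies on a Euclidean
contraction that fails for the constant matrix of \cite[Example~1]{A}.

We work instead with the Euler step $x\mapsto(1-\theta)x+\theta T(x)$. It stays in
$\setS$ by convexity. It reduces the distance to $\bar x$ in the norm attached to
$x$, and passing to the norm of the new point costs a factor proportional, on a
logarithmic scale, to the length of the step. Near $\bar x$ the gain exceeds the
cost. The flow is the limit of these steps and inherits their properties.

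The ingredients have clear antecedents. The weighted distance $r$, the contraction
in \eqref{eq:anchored} and the computation \eqref{eq:forward} are from \cite{A},
and we reprove what we use. Adding two projection inequalities is a standard
device, also used there. Iterations with iterate-dependent matrices were studied by
Pang and Chan \cite{PC} and by Dafermos \cite{Dafermos}, who lets the norm change
at each step. Multiplicative comparison of consecutive norms underlies
variable-metric quasi-Fej\'er monotonicity \cite{CV}. Linear rates for relaxed
projection steps, under a fixed metric or one with controlled changes, appear in
\cite{A1}. Obtaining invariance from polygonal approximations is classical in
viability theory, which begins with Nagumo \cite{Nagumo}.

\paragraph{Contributions.}
\begin{itemize}
\item A proof of Theorems~16 and~17 of \cite{A}, including existence and
uniqueness of the trajectories concerned, from two elementary inequalities and the
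convergence of Euler's method.
\item The same rates for the discrete iteration, with an explicit allowance for
inexact metrics. For fixed $\alpha$ this answers a question in \cite[Section~8]{A}.
\item A larger certified radius, and an example showing that its constant is
optimal.
\end{itemize}

Section~\ref{sec:notation} fixes the setting. Sections~\ref{sec:regularity}
and~\ref{sec:stability} contain the whole proof. Sections~\ref{sec:discrete}
and~\ref{sec:radius} give the two extensions, on which that proof does not depend.
Section~\ref{sec:limits} lists what is left open.

\section{Formulation and Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\preceq$
for the semidefinite order on symmetric matrices. For $A\succ0$ put
$\|u\|_A^2:=\inner{Au}{u}$, and let $P_{\setS,A}$ be the nearest-point map onto
$\setS$ in this norm. We assume that $\setS$ has at least two points, since the
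flow on a single point is stationary.

\subsection*{Standing assumptions}

The following hypotheses are those of \cite[Theorem~16]{A}. They hold throughout,
for all $x,y\in\setS$.

\begin{assumption}[Metric]\label{ass:metric}
The matrix $\matM(x)$ is symmetric, and for constants $L\ge1$ and $K_M\ge0$,
\[
L^{-1}I\preceq\matM(x)\preceq LI,
\qquad
\|\matM(x)-\matM(y)\|\le K_M\|x-y\| .
\]
\end{assumption}

\begin{assumption}[Operator and step]\label{ass:operator}
For constants $K,\mu>0$,
\[
\|F(x)-F(y)\|\le K\|x-y\|,
\qquad
\inner{F(x)-F(y)}{x-y}\ge\mu\|x-y\|^2,
\qquad
0<\alpha<\frac{2\mu}{LK^2}.
\]
\end{assumption}

These imply $\mu/L\le K$, and hence
\[
\rho:=\sqrt{1-2\alpha\mu/L+\alpha^2K^2}\in[0,1).
\]
Put $Q(x):=\matM(x)^{-1}$, $\inner{u}{w}_x:=\inner{Q(x)u}{w}$ and
$\|u\|_x:=\|u\|_{Q(x)}$. Then
\begin{equation}\label{eq:norms}
L^{-1/2}\|u\|\le\|u\|_x\le L^{1/2}\|u\| .
\end{equation}

\subsection*{Metric projection}

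By the projection theorem for $\inner{\cdot}{\cdot}_x$, the point $T(x)$ is the
only $z\in\setS$ with
\begin{equation}\label{eq:char}
\inner{Q(x)(z-x)+\alpha F(x)}{w-z}\ge0,\qquad\forall w\in\setS .
\end{equation}
Setting $z=x$ shows that the fixed points of $T$ are the solutions of
$\mathrm{VI}(F,\setS)$, whatever the metric. Write
\[
v(x):=T(x)-x,
\qquad
T_\theta(x):=x+\theta v(x),\quad 0\le\theta\le1 .
\]
Each $T_\theta$ maps $\setS$ into itself by convexity. A trajectory is an
$\setS$-valued, locally absolutely continuous solution of \eqref{eq:flow}.

\subsection*{Euler's method}

We use one textbook fact about differential equations \cite[Section~I.7]{HNW}. If
$f:\R^n\to\R^n$ is bounded and $\ell$-Lipschitz, then $\dot x=f(x)$, $x(0)=x_0$
has a solution on $[0,\infty)$, and every solution on an interval $[0,t]$ satisfies
\begin{equation}\label{eq:euler}
x(t)=\lim_{N\to\infty}\Bigl(\mathrm{id}+\frac tNf\Bigr)^N(x_0).
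\end{equation}
Here the power denotes composition. Existence is the Picard--Lindel\"of theorem.
For \eqref{eq:euler}, the errors at mesh $\delta=t/N$ obey
$e_{k+1}\le(1+\ell\delta)e_k+\ell\delta^2\sup\|f\|$ with $e_0=0$, so
$e_N\le\delta e^{\ell t}\sup\|f\|$.

\section{Regularity of the projected map}\label{sec:regularity}

A single estimate supplies the solution, the contraction towards it, and the
Lipschitz continuity of the field.

\begin{lemma}[Two-point estimate]\label{lem:two}
For all $x,y\in\setS$,
\[
\|T(x)-T(y)\|_x\le\bigl(\rho+L^2K_M\|v(y)\|\bigr)\,\|x-y\|_x .
\]
\end{lemma}

\begin{proof}
Put $h:=x-y$, $g:=F(x)-F(y)$ and $d:=T(x)-T(y)$. Add \eqref{eq:char} at $x$ with
$w=T(y)$ to \eqref{eq:char} at $y$ with $w=T(x)$. This gives
$\inner{Q(x)v(x)-Q(y)v(y)+\alpha g}{d}\le0$. Since $v(x)=d-h+v(y)$, it reads
\[
\|d\|_x^2\le\inner{h-\alpha\matM(x)g+p}{d}_x,
\qquad
p:=\bigl(\matM(x)-\matM(y)\bigr)Q(y)v(y).
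\]
By \eqref{eq:norms},
$\|p\|_x\le L^{3/2}K_M\|h\|\,\|v(y)\|\le L^2K_M\|v(y)\|\,\|h\|_x$. Moreover
\begin{equation}\label{eq:forward}
\begin{aligned}
\|h-\alpha\matM(x)g\|_x^2
&=\|h\|_x^2-2\alpha\inner{g}{h}+\alpha^2\inner{\matM(x)g}{g}\\
&\le\|h\|_x^2-(1-\rho^2)L\|h\|^2\le\rho^2\|h\|_x^2 ,
\end{aligned}
\end{equation}
because $2\alpha\mu-\alpha^2LK^2=(1-\rho^2)L$. The Cauchy--Schwarz inequality
finishes the proof.
\end{proof}

\begin{corollary}[Solution, contraction and regularity]\label{cor:basic}
The problem $\mathrm{VI}(F,\setS)$ has exactly one solution $\bar x$. With
$r(x):=\|x-\bar x\|_x$, every $x\in\setS$ satisfies
\begin{equation}\label{eq:anchored}
\|T(x)-\bar x\|_x\le\rho\,r(x),
\qquad
\|v(x)\|\le\sqrt L\,(1+\rho)\,r(x).
\end{equation}
The field $v$ is bounded and Lipschitz on each bounded subset of $\setS$.
\end{corollary}

\begin{proof}
The constant metric $I$ satisfies Assumption~\ref{ass:metric} with $K_M=0$. Its
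projected map is a contraction by Lemma~\ref{lem:two}, so it has exactly one fixed
point $\bar x$. Return to the given metric, for which also $v(\bar x)=0$.
Lemma~\ref{lem:two} with $y=\bar x$ is the first bound in \eqref{eq:anchored}. The
second follows from the triangle inequality and \eqref{eq:norms}. Thus $v$ is
bounded on bounded sets, and Lemma~\ref{lem:two} with \eqref{eq:norms} makes it
Lipschitz there.
\end{proof}

\section{Well-posedness and Stability}\label{sec:stability}

\subsection{Decay along one Euler step}

If $A,B\succeq L^{-1}I$, then $A\preceq B+\|A-B\|I\preceq(1+L\|A-B\|)B$.
Inversion reverses the semidefinite order, so
\begin{equation}\label{eq:compare}
\|u\|_{B^{-1}}^2\le\bigl(1+L\|A-B\|\bigr)\|u\|_{A^{-1}}^2 .
\end{equation}

\begin{lemma}[One-step decay]\label{lem:step}
For $x\in\setS$ and $0\le\theta\le1$,
\[
r(T_\theta(x))\le
\exp\Bigl(-\theta\bigl[1-\rho-\tfrac12LK_M\|v(x)\|\bigr]\Bigr)\,r(x).
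\]
\end{lemma}

\begin{proof}
Put $y:=T_\theta(x)=(1-\theta)x+\theta T(x)$. By \eqref{eq:anchored}, and by
\eqref{eq:compare} with $A=\matM(x)$ and $B=\matM(y)$,
\[
\|y-\bar x\|_x\le\bigl(1-\theta(1-\rho)\bigr)r(x),
\qquad
r(y)\le\bigl(1+\theta LK_M\|v(x)\|\bigr)^{1/2}\|y-\bar x\|_x .
\]
Apply $1+s\le e^s$ to both factors.
\end{proof}

\subsection{Convergence and rates for the flow}

\begin{theorem}[Local exponential stability; {\cite[Theorem~16]{A}}]
\label{thm:local}
Put $C_L:=\tfrac12L^{3/2}K_M(1+\rho)$, and let $R>0$ satisfy
$\eta_R:=1-\rho-C_LR>0$. From each $x_0\in\Omega:=\{x\in\setS:r(x)\le R\}$ there
is exactly one maximal trajectory. It is defined on $[0,\infty)$, stays in
$\Omega$, and satisfies
\begin{equation}\label{eq:rate}
r(x(t))\le e^{-\lambda\eta_Rt}\,r(x_0),
\qquad
\|x(t)-\bar x\|\le L\,e^{-\lambda\eta_Rt}\|x_0-\bar x\| .
\end{equation}
Every $x_0\in\setS$ with $\|x_0-\bar x\|<R/\sqrt L$ has $r(x_0)<R$. If $K_M>0$,
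then $R=(1-\rho)/(2C_L)$ yields $\eta_R=(1-\rho)/2$ and the Euclidean radius
$(1-\rho)/\bigl(L^2K_M(1+\rho)\bigr)$.
\end{theorem}

\begin{proof}
On $\Omega$ we have $\tfrac12LK_M\|v\|\le C_LR$ by \eqref{eq:anchored}. By
Lemma~\ref{lem:step}, the map $T_\theta$ multiplies $r$ by at most
$e^{-\theta\eta_R}$ there, and so sends $\Omega$ into itself. Hence, for $t\ge0$
and integers $N>\lambda t$,
\begin{equation}\label{eq:iterates}
r\bigl(T_{\lambda t/N}^N(x_0)\bigr)\le e^{-\lambda\eta_Rt}\,r(x_0).
\end{equation}
Let $D$ be the intersection of $\setS$ with any closed ball containing the bounded
set $\Omega$. By Corollary~\ref{cor:basic}, $f:=\lambda\,v\circ P_D$ is bounded
and Lipschitz on $\R^n$, and it equals $\lambda v$ on $D$. Its Euler iterates from
$x_0$ are therefore those in \eqref{eq:iterates}, and by \eqref{eq:euler} its
solution is
\begin{equation}\label{eq:limit}
x(t)=\lim_{N\to\infty}T_{\lambda t/N}^N(x_0),\qquad t\ge0 .
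\end{equation}
As $\setS$ is closed and $r$ is continuous, $x(t)$ lies in $\Omega$ and obeys the
first bound in \eqref{eq:rate}. In particular it solves \eqref{eq:flow}. Any
trajectory from $x_0$ on an interval $[0,t]$ lies in some such $D$, so it too is
given by \eqref{eq:limit}. The remaining statements follow from \eqref{eq:norms}
and substitution.
\end{proof}

A different bound on $\|v\|$ gives the global theorem.

\begin{theorem}[Global convergence; {\cite[Theorem~17]{A}}]\label{thm:global}
Let $\setS$ be compact, and put $F_{\max}:=\max_{\setS}\|F\|$ and
$c_g:=1-\rho-\tfrac\alpha2L^2K_MF_{\max}$. If $c_g>0$, then the trajectory from
any $x_0\in\setS$ exists on $[0,\infty)$, is unique, and satisfies
\eqref{eq:rate} with $c_g$ in place of $\eta_R$. Some $\alpha>0$ makes $c_g$
positive exactly when $\mu/L>\tfrac12L^2K_MF_{\max}$.
\end{theorem}

\begin{proof}
Taking $w=x$ in \eqref{eq:char} gives
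$L^{-1}\|v(x)\|^2\le\alpha\|F(x)\|\,\|v(x)\|$, so $\|v\|\le\alpha LF_{\max}$. The
bracket in Lemma~\ref{lem:step} is then at least $c_g$, and the preceding proof
applies with $\Omega=\setS$.

For the last claim put $a:=\mu/L$. Then $\rho$ is the Euclidean norm of
$(1-a\alpha,\alpha\sqrt{K^2-a^2})$, so $c_g$ is concave in $\alpha$. It vanishes
at $\alpha=0$, so it is positive at some $\alpha>0$ exactly when its slope
$a-\tfrac12L^2K_MF_{\max}$ at $0$ is positive. Such an $\alpha$ has $\rho<1$ and
is therefore admissible in Assumption~\ref{ass:operator}.
\end{proof}

\begin{remark}[Comparison with the original proof]
Lemma~\ref{lem:two} and Corollary~\ref{cor:basic} do the work for which \cite{A}
uses Lemmas~2, 3, 6, 14 and~15, Proposition~4 and Corollary~5.
Lemma~\ref{lem:step} replaces the differentiation of the energy and of
$Q(x(t))$. The limit \eqref{eq:limit} replaces the viability construction of
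Lemma~8, the continuation step of Lemma~9, the first-exit argument and the
integration of the differential inequality. The quoted fact \eqref{eq:euler}
involves no constraint, metric or monotonicity.
\end{remark}

\section{Convergence and rates in discrete time}\label{sec:discrete}

Section~8 of \cite{A} asks for analogues of these theorems for iterations with
$M_k\approx\matM(x_k)$. Lemma~\ref{lem:step} holds up to $\theta=1$, so it already
covers $M_k=\matM(x_k)$. An error in the metric only changes $\rho$.

\begin{corollary}[Inexact metrics]\label{cor:discrete}
Let $x_0\in\setS$ and
\[
z_k=P_{\setS,M_k^{-1}}\bigl(x_k-\alpha M_kF(x_k)\bigr),
\qquad
x_{k+1}=x_k+\theta_k(z_k-x_k),
\]
where $0\le\theta_k\le1$, $L^{-1}I\preceq M_k\preceq LI$ and
$\|M_k-\matM(x_k)\|\le\varepsilon$. Put $q:=(1+L\varepsilon)\rho$. Define
\[
\eta:=1-q-\tfrac12L^{3/2}K_M(1+q)\,r(x_0),
\quad\text{or, if $\setS$ is compact,}\quad
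\eta:=1-q-\tfrac\alpha2L^2K_MF_{\max}.
\]
With either choice, $\eta>0$ implies
$r(x_k)\le\exp\bigl(-\eta\sum_{j<k}\theta_j\bigr)\,r(x_0)$ for all $k$.
\end{corollary}

\begin{proof}
Corollary~\ref{cor:basic} for the constant metric $M_k$ gives
$\|z_k-\bar x\|_{M_k^{-1}}\le\rho\|x_k-\bar x\|_{M_k^{-1}}$. Two uses of
\eqref{eq:compare} turn this into $\|z_k-\bar x\|_{x_k}\le q\,r(x_k)$. The proof
of Lemma~\ref{lem:step}, with $z_k$ and $q$ in place of $T(x)$ and $\rho$, yields
\[
r(x_{k+1})\le
\exp\Bigl(-\theta_k\bigl[1-q-\tfrac12LK_M\|z_k-x_k\|\bigr]\Bigr)\,r(x_k).
\]
As before, $\|z_k-x_k\|$ is at most $\sqrt L(1+q)r(x_k)$, and at most
$\alpha LF_{\max}$ for compact $\setS$. Induction on $k$ completes the proof.
\end{proof}

\section{A larger radius and a rotating metric}\label{sec:radius}

Lemma~\ref{lem:step} estimates a convex combination by the triangle inequality.
Computing its norm exactly enlarges the certified region.

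\begin{proposition}[Larger radius]\label{prop:radius}
Let $K_M>0$, $c:=\tfrac12L^{3/2}K_M$ and $R_*:=\sqrt{1-\rho^2}/c$. For every
$0<R<R_*$, the existence, uniqueness and invariance in Theorem~\ref{thm:local}
persist, and \eqref{eq:rate} holds with $\tfrac12(1-\rho^2-c^2R^2)$ in place of
$\eta_R$.
\end{proposition}

\begin{proof}
Let $0<r(x)\le R$ and $0\le\theta<1$, and put $\sigma:=\|v(x)\|_x/r(x)$. Then
\[
\begin{aligned}
\|T_\theta(x)-\bar x\|_x^2
&=(1-\theta)r(x)^2+\theta\|T(x)-\bar x\|_x^2-\theta(1-\theta)\|v(x)\|_x^2\\
&\le\bigl[1-\theta(1-\rho^2)-\theta(1-\theta)\sigma^2\bigr]r(x)^2 .
\end{aligned}
\]
By \eqref{eq:compare} and \eqref{eq:norms}, passing to the norm at $T_\theta(x)$
multiplies this by at most $1+2\theta cR\sigma$. Since
$2cR\sigma-(1-\theta)\sigma^2\le c^2R^2/(1-\theta)$, we obtain
\[
r(T_\theta(x))^2\le
\exp\Bigl(-\theta\Bigl[1-\rho^2-\frac{c^2R^2}{1-\theta}\Bigr]\Bigr)\,r(x)^2 .
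\]
This also holds at $x=\bar x$. The bracket tends to $1-\rho^2-c^2R^2>0$ as
$\theta\to0$. The proof of Theorem~\ref{thm:local} needs only
$\theta=\lambda t/N$ with $N$ large, so it applies.
\end{proof}

The radius $R_*$ exceeds the supremum $(1-\rho)/C_L$ of Theorem~\ref{thm:local} by
the factor $(1+\rho)^{3/2}(1-\rho)^{-1/2}$. For the constants of
\cite[Example~2]{A} this factor is about $49$. The next example borrows the
rotating eigenframe of that example.

\begin{example}[A periodic orbit near the certified radius]\label{ex:sharp}
Let $0<\mu<\tfrac12$, $\setS=\{x\in\R^2:\|x\|\le2\mu\}$ and $F(x)=\mu x+Jx$, where
$J=\begin{psmallmatrix}0&-1\\1&0\end{psmallmatrix}$. For
$x=s(\cos\phi,\sin\phi)$ with $s\ge0$, set
\[
\matM(x)=I-sH(\phi),
\qquad
H(\phi)=\begin{pmatrix}-\sin2\phi&\cos2\phi\\ \cos2\phi&\sin2\phi\end{pmatrix}.
\]
The standing assumptions hold with $L=(1-2\mu)^{-1}$, $K_M=2$,
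$K=\sqrt{1+\mu^2}$ and $\alpha=\mu/(LK^2)$. The solution is $\bar x=0$, and the
circle $s=\mu$ is a periodic orbit on which $r\le L^3KR_*$.
\end{example}

\paragraph{Constants.}
The matrix $H(\phi)$ is the reflection that exchanges $x$ and $Jx$. So $\matM(x)$
has eigenvalues $1\pm s\in[L^{-1},L]$. If $x'$ has polar coordinates $(s',\phi')$,
then
\[
\|\matM(x)-\matM(x')\|^2=(s-s')^2+4ss'\sin^2(\phi-\phi')
\le4\Bigl[(s-s')^2+4ss'\sin^2\frac{\phi-\phi'}2\Bigr]=4\|x-x'\|^2 .
\]
The constants for $F$ follow from $J^\top=-J=J^{-1}$. Finally
$\sqrt{1-\rho^2}=\mu/(LK)$ and $c=L^{3/2}$, so $R_*=\mu/(L^{5/2}K)$.

\paragraph{The periodic orbit.}
We have $\matM(x)F(x)=(\mu-s)x+(1-\mu s)Jx$. On $s=\mu$ the point
$x-\alpha\matM(x)F(x)$ has norm at most $\sqrt2\,\mu$, because $\alpha<1$. It thus
lies in $\setS$, and $\dot x=-\lambda\alpha(1-\mu^2)Jx$. The circle is a periodic
orbit, and on it $r\le\sqrt L\,\mu=L^3KR_*$.

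Since $L^3K\to1$ as $\mu\to0$, there is no constant $\kappa>1$ for which the
standing assumptions imply convergence from every point with $r<\kappa R_*$.

\section{Limitations and Further Work}\label{sec:limits}

Example~\ref{ex:sharp} shows that $R_*$ is optimal only in the worst case, and
only in a limit where $L\to1$. The best dependence on $L$ is not determined, and a
particular problem can have a much larger basin of attraction. As in \cite{A}, the
operator is strongly monotone and the initial point is feasible. The argument uses
the first hypothesis to get $\rho<1$ and the second to keep the Euler steps in
$\setS$, and we have not removed either.

\end{document}
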